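# Adaptive Sketching yields a Query-Optimal J-L Lemma in RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many kernel evaluations a Johnson–Lindenstrauss (J-L) embedding of an RKHS dataset requires. Given $N$ points and black-box access to an arbitrary PSD kernel, preserving all but a $\delta$ fraction of the feature-space distances within a factor $1\pm\epsilon$ takes
$$\tilde\Theta\left(\min\left\{N^2,\ \frac{N}{\epsilon\delta}+\frac{N}{\epsilon^2\sqrt\delta}+\frac{1}{\epsilon^4\delta^2}\right\}\right)$$
evaluations. The upper bound is attained by a map into $O(\epsilon^{-2}\log(1/\delta))$ dimensions, with no assumption on the kernel, its spectrum or the data. The lower bound holds for all adaptive algorithms. In contrast, methods that read whole columns of the Gram matrix, such as subsampled Gaussian sketching and Nyström, need $\tilde\Omega(N/(\epsilon^2\delta))$ evaluations once $N\ge1/(\epsilon^2\delta)$, as does every non-adaptive method. These methods are therefore suboptimal by a polynomial factor. The gain comes from letting each point choose its own landmarks.

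## 1 Introduction

A PSD kernel $K$ places data $X_1,\dots,X_N$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$, as $x_i\doteq K(\cdot,X_i)$. By the J-L lemma (Johnson and Lindenstrauss, 1984), these vectors have a faithful low-dimensional image. Computing one is another matter, since we see them only through entries of the Gram matrix $\mathbf K_N$.

Kpotufe and Sriperumbudur (2020) compare every point with a common subsample of *landmarks* and apply a Gaussian sketch. Their map, K-JL, preserves the weighted inner product $\langle f,\Sigma^3g\rangle_{\mathcal H}$, where $\Sigma$ is the covariance operator, and so retains separation in $\mathcal H$ under spectral conditions. We ask what it costs to preserve the distances of $\mathcal H$ itself, and whether a common set of landmarks is the right way to spend that cost.

**Results Overview.** We allow relative error $\epsilon$, and allow a fraction $\delta$ of the pairs to fail. Throughout,
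$$M\doteq\frac1{\epsilon^2\delta},\qquad q_*\doteq\frac1{\epsilon\delta}+\frac1{\epsilon^2\sqrt\delta}=(\epsilon+\sqrt\delta)\,M .$$
Theorem 1 gives such an embedding from $\tilde O(q_*)$ kernel evaluations per point, after $\tilde O(M^2)$ evaluations of preprocessing. Theorem 2 shows that for $N\ge M$ both terms of $q_*$ and the preprocessing term are necessary. For $N\le M$, one needs $\tilde\Omega(N^2)$ evaluations.

*The cost of common landmarks.* Theorem 3 shows that column-based and non-adaptive methods need $\tilde\Omega(M)$ evaluations per point, however they process what they read. At $\delta=\epsilon^2$, for instance, the cost per point drops from $\epsilon^{-4}$ to $\epsilon^{-3}$.

*Time complexity.* Our optimality statements concern kernel evaluations. The remaining arithmetic takes $N\cdot\mathrm{poly}(M)$ operations, and we have not optimized this polynomial.

**Further Related Work.** Balcan et al. (2006) combine landmarks with a J-L map to preserve margins. Mean-square bounds for Nyström approximation (Williams and Seeger, 2001; Musco and Musco, 2017), followed by Markov's inequality, give additive error $\epsilon$ on a $1-\delta$ fraction of the entries of a bounded kernel from $\tilde O(NM)$ evaluations. We know of no better earlier bound for general kernels. For particular shift-invariant kernels, relative error follows from explicit features (Chen and Phillips, 2017; Cheng et al., 2023), which a black box does not supply. Embeddings that may fail on a fraction of the pairs go back to Kleinberg et al. (2009), whose $1+\epsilon$ distance estimates assume bounded doubling dimension.

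Adaptive entry sampling has been used for low-rank approximation and completion (Krishnamurthy and Singh, 2014; Musco and Woodruff, 2017; Bakshi et al., 2020). Kernel query lower bounds for learning and clustering appear in Cesa-Bianchi et al. (2015) and Fernández et al. (2019). From the latter we take the device of isolating one row. Lemma 1 adapts the perceptron bound (Novikoff, 1962) and the projection argument of Balcan et al. (2006), and the doubling of weights in Lemma B.1 follows Clarkson (1995). Giving each residual its own orthogonal direction is the diagonal correction of Snelson and Ghahramani (2005), also used for distances by Connor and Vadicamo (2023).

### Paper Outline

Section 2 fixes the model, and Section 3 explains the mechanism. Section 4 states the main theorems and proves the upper bound. Section 5 treats column-based methods. The lower-bound proofs and auxiliary lemmas are in the appendix.

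## 2 Preliminaries

An algorithm reads entries $\langle x_i,x_j\rangle$ of $\mathbf K_N$, exactly and one at a time. It may be randomized and adaptive. It is **$(\epsilon,\delta)$-accurate** if it determines numbers $\hat D_{ij}$ such that the expected fraction of pairs $(i,j)\in[N]^2$ with
$$\big|\hat D_{ij}-\|x_i-x_j\|^2\big|>\epsilon\|x_i-x_j\|^2$$
is at most $\delta$. Let $Q(N,\epsilon,\delta)$ be the least worst-case expected number of evaluations among algorithms that are $(\epsilon,\delta)$-accurate on every PSD matrix.

Let $\rho$ be the uniform distribution on the $N$ data points. A *sample* is an i.i.d. sequence from $\rho$. Inside an expectation, $x$ and $y$ are independent draws from $\rho$, independent of the algorithm's randomness, unless stated otherwise. The unit ball of $\mathcal H$ is $\mathbb B$. Universal positive constants $c,C$ may change from line to line.

We write $[a]_t$ for $a$ clipped to $[-t,t]$, and $\psi_t(a)\doteq\max\{|a|-t,0\}$. The function $\psi_t$ is convex, and
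$$\psi_{t+t'}(a+a')\le\psi_t(a)+\psi_{t'}(a').\tag{1}$$

## 3 Intuition on Adaptive Sketching in RKHS

Suppose half of the data are copies of $M$ orthonormal vectors $e_j$, and each remaining point $x$ has $\epsilon^{-2}$ random coordinates equal to $\epsilon$. Then $x$ has inner product $\epsilon$ with a $\delta$ fraction of the $e_j$, and locating these directly takes about $M$ evaluations. However, the other sparse points are data too, and each of them measures many coordinates of $x$ at once.

Every Gram matrix offers such a shortcut. Draw $M$ landmarks $z_j$. Each $y\in\mathbb B$ has a *signature* $\epsilon\sum_{j\in S}\pm z_j$, with $|S|\le\epsilon^{-2}$, which reproduces most of its inner products to within $O(\epsilon)$. Learning the row of $x$ thus amounts to estimating many sparse signed sums of the vector $(\langle x,z_j\rangle)_j$ to within $O(1)$.

We want to read only a fraction $\theta$ of this vector. After subtracting a coarse estimate, it splits in two.

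- The *light* part has entries at most $\theta$ and squared norm $O(1/\theta)$. Importance sampling, with rates learned for this particular $x$, handles it with about $\theta M+\epsilon^{-2}/\theta$ evaluations.
- The *heavy* part has $\ell_1$ norm $O(1/\theta)$. Sampling misses it, but it shows itself by making predictions fail. We find a failing $y$ in about $1/\delta$ trials, and reading the $\epsilon^{-2}$ landmarks of its signature removes one unit of $\ell_1$ mass.

The total is $\theta M+(\delta^{-1}+\epsilon^{-2})/\theta$, which is of order $q_*$ at $\theta=\epsilon+\sqrt\delta$. The coarse estimate comes from the same procedure, run at lower accuracy.

## 4 Main Results

**Theorem 1 (Adaptive J-L lemma).** *Let $\epsilon,\delta\in(0,1/2]$. There is an algorithm which, for every PSD kernel and every $N$ points, outputs $\Phi_1,\dots,\Phi_N\in\mathbb R^d$ with $d\le C\epsilon^{-2}\log(1/\delta)$, such that $\hat D_{ij}=\|\Phi_i-\Phi_j\|_2^2$ is $(\epsilon,\delta)$-accurate. Its expected number of kernel evaluations is at most*
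$$C\left(Nq_*\log^4M+M^2\log^6M\right),$$
*and it uses $N\cdot\mathrm{poly}(M)$ arithmetic operations.*

**Theorem 2 (Lower bound).** *There is $c_0>0$ such that the following holds for $\epsilon,\delta\le c_0$ and $N\ge M$. For some distribution on $N\times N$ PSD matrices with a fixed diagonal, every algorithm that is $(\epsilon,\delta)$-accurate on average makes, on average, at least*
$$c\,(Nq_*+M^2)/\log^2N$$
*evaluations.*

**Corollary 1.** *For $\epsilon,\delta\le c_0$ and $N\ge c_0^{-3}$, $Q(N,\epsilon,\delta)$ equals $\min\{N^2,Nq_*+M^2\}$ up to factors polylogarithmic in $N$.*

*Proof.* For $N\ge M$, combine the two theorems. For $N<M$, reading everything gives the upper bound. For the lower bound, increase $\epsilon,\delta$ within $(0,c_0]$ until $M=N$, which only makes the task easier. ∎

**Remark.** (Entrywise approximation) The same complexity governs additive error $\epsilon$ on a $1-\delta$ fraction of the entries of a PSD matrix with bounded diagonal. Proposition 2 below gives the upper bound, and the proof of Theorem 2 uses only additive accuracy.

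Theorem 2 is proved in Appendix A.1. We now prove Theorem 1. Until the final step, all data vectors lie in $\mathbb B$.

### 4.1 Learning a row

The algorithm first draws several independent samples, together called the *pool*, and reads all inner products within the pool. It then processes each data point once, using fresh coins.

**Lemma 1.** *Fix $y\in\mathbb B$.*

*(i) Let $z_1,\dots,z_n$ be a sample and $\eta\in(0,1]$. From the inner products among $y,z_1,\dots,z_n$ one can compute a random $\sigma\in\{0,\pm1\}^n$, with at most $\eta^{-2}$ nonzero entries, such that $\tilde y\doteq\eta\sum_j\sigma_jz_j$ satisfies*
$$\mathbb E\,\psi_\eta(\langle x,y-\tilde y\rangle)\le\frac1{2\eta n}.$$

*(ii) Let $P$ project onto the span of the first $J$ points of a sample, with $J$ uniform on $\{0,\dots,q-1\}$. Then $\mathbb E\langle x,y-Py\rangle^2\le1/q$.*

*Proof.* (i) Start from $v_1=0$ and let $a_j=\langle z_j,y-v_j\rangle$. If $|a_j|>\eta$, put $v_{j+1}=v_j+\eta\,\mathrm{sign}(a_j)z_j$. Otherwise put $v_{j+1}=v_j$. An update decreases $\|y-v_j\|^2$ by at least $2\eta|a_j|-\eta^2=\eta^2+2\eta\psi_\eta(a_j)$. Hence there are at most $\eta^{-2}$ updates, and $\sum_j\psi_\eta(a_j)\le1/(2\eta)$. Since $z_j$ is independent of $v_j$, it suffices to take $\tilde y=v_\tau$ with $\tau$ uniform on $[n]$.

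(ii) Let $P_j$ project onto the span of the first $j$ points. Then $\|P_{j+1}y\|^2-\|P_jy\|^2\ge\langle z_{j+1},y-P_jy\rangle^2$. Sum over $j<q$ and take expectations. ∎

Set $q\doteq\lceil q_*\rceil$. The pool includes the sample defining $P$, and every data point is evaluated against that sample. Thus $\langle x,Pz\rangle$ is known for every pool point $z$.

Call $F\in\mathbb R^n$ a **$(t,m)$-estimate** on a sample $(z_1,\dots,z_n)$ if
$$\mathbb E\,\frac1n\sum_j\psi_t\big(F_j-\langle x,z_j\rangle\big)\le m .$$
Here $F$ may depend on $x$, the whole pool and the coins used so far. The next lemma is the main step.

**Lemma 2 (Refinement).** *Let $\theta\in(0,2]$, $\eta\in(0,1]$ and $\eta^2n^2\ge q$. Let $Z,Y$ be samples of sizes $n,n'$ in the pool, independent of each other and of $P$. A $(\theta/2,\,2/q)$-estimate on $Z$ can be turned into a $(3\eta,\,2/(\eta n))$-estimate on $Y$. With $\nu\doteq\max\{2,n,n',\eta^{-2}\}$, the expected number of evaluations is at most*
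$$C\log^3\nu\,\left(\theta n+\frac n{\eta^2q}+\frac{\eta^2n^2}q\right).\tag{2}$$

*Proof.* **Splitting.** Let $F$ be the given estimate. Put
$$f_j=\langle x,z_j\rangle,\qquad f_j^0=\langle x,Pz_j\rangle,\qquad \ell_j=\psi_{\theta/2}(F_j-f_j).$$
Let $G_j$ be the point of $[F_j-\theta/2,F_j+\theta/2]$ nearest to $f_j^0$, and let $r=f-G$. This interval has length $\theta$ and lies at distance $\ell_j$ from $f_j$. Projection onto it is 1-Lipschitz, so
$$|r_j|\le\ell_j+\min\{\theta,|f_j-f_j^0|\}.$$
Define $r_j^\flat=[r_j]_\theta$ and $r^\sharp=r-r^\flat$. One evaluation reveals both $r_j^\flat$ and $r_j^\sharp$. We have $|r_j^\sharp|\le\ell_j$ and $(r_j^\flat)^2\le2\theta\ell_j+2(f_j-f_j^0)^2$. By the hypothesis on $F$ and Lemma 1(ii),
$$\mathbb E\|r^\sharp\|_1\le2n/q,\qquad\mathbb E\|r^\flat\|_2^2\le10n/q.\tag{3}$$

**Light part.** For each $y_k\in Y$, let $\sigma_k$ be its signature on $Z$ from Lemma 1(i), with support $S_k$. Apply Lemma B.1 to $r^\flat$ with $s=\eta^{-2}$. It returns estimates $A_k$ of $\langle\sigma_k,r^\flat\rangle$, and by (3) its expected cost is within (2). Put
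$$\xi_k\doteq\psi_\eta(\langle x,y_k-\tilde y_k\rangle)+\eta\,\psi_1\big(A_k-\langle\sigma_k,r^\flat\rangle\big).$$
Lemmas 1(i) and B.1 give $\mathbb E\xi_k\le1/(\eta n)$.

**Heavy part.** Once the coordinates in $U\subset[n]$ have been read, we can predict $\langle x,y_k\rangle$ by
$$F_k^U\doteq\eta\Big(\langle\sigma_k,G\rangle+A_k+\sum_{j\in U}\sigma_{kj}r_j^\sharp\Big).$$
Since $\langle x,\tilde y_k\rangle=\eta\langle\sigma_k,G+r^\flat+r^\sharp\rangle$,
$$|F_k^U-\langle x,y_k\rangle|\le2\eta+\xi_k+\eta\sum_{j\in S_k\setminus U}|r_j^\sharp|.\tag{4}$$

Start with $U_1=\emptyset$ and run $T\doteq\lceil2\eta^2n^2/q\rceil$ trials. In trial $i$, draw $k_i$ uniformly from $[n']$, and use one evaluation to obtain $\Delta_i\doteq F_{k_i}^{U_i}-\langle x,y_{k_i}\rangle$. If $|\Delta_i|>3\eta$, the trial *fails*: read $S_{k_i}$ and set $U_{i+1}=U_i\cup S_{k_i}$. Otherwise set $U_{i+1}=U_i$.

In a failed trial, (4) gives
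$$\eta+\psi_{3\eta}(\Delta_i)\le\xi_{k_i}+\eta\sum_{j\in U_{i+1}\setminus U_i}|r_j^\sharp|.$$
The sets $U_{i+1}\setminus U_i$ are disjoint, and $\psi_{3\eta}(\Delta_i)=0$ in all other trials. If $B$ counts the failed trials, summing and using (3) yields
$$\eta\,\mathbb EB+\sum_{i=1}^T\mathbb E\psi_{3\eta}(\Delta_i)\le\frac T{\eta n}+\frac{2\eta n}q\le\frac{2T}{\eta n}.\tag{5}$$

Output $F^{U_i}$ for a uniform $i\in[T]$. Each $k_i$ is uniform given the past, so by (5) this is a $(3\eta,2/(\eta n))$-estimate. Also $T\le3\eta^2n^2/q$, so (5) gives $\mathbb EB\le6n/q$. The trials cost at most $T+B\eta^{-2}$ evaluations, whose mean is within (2). ∎

**Proposition 1.** *Let $W$ be a sample of size $\lceil M\log^3M\rceil$. Using a pool of size $O(M\log^3M)$ that contains $W$, one obtains a $(3\epsilon,2\epsilon\delta)$-estimate on $W$ from $O(q\log^4M)$ expected evaluations per point.*

*Proof.* Let $\theta_*=\epsilon+\sqrt\delta$, so that $\theta_*M\le q\le2\theta_*M$. Let $\theta_i=2^{1-i}$ for $i\ge0$, and let $I=O(\log M)$ be the first index with $\theta_I\le\theta_*$. Set
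$$(\eta_i,n_i)=(\theta_i/12,\ 12q/\theta_i)\quad(i<I),\qquad(\eta_I,n_I)=(\epsilon,\lceil M\rceil).$$
Draw independent samples $Z_0,\dots,Z_I$ of sizes $n_i$, and put $Z_{I+1}=W$. The $n_i$ sum to $O(M)$.

The zero vector is a $(\theta_0/2,0)$-estimate on $Z_0$. Apply Lemma 2 from $Z_i$ to $Z_{i+1}$, with parameters $\theta_i,\eta_i$, for $i=0,\dots,I$ in turn.

For $i<I$ we have $\eta_in_i=q$. The output is therefore a $(\theta_{i+1}/2,2/q)$-estimate, as the next step requires. The three terms in (2) are $12q$, $\eta_i^{-3}$ and $q$. Since $\theta_*^4\ge\epsilon^2\delta$, we have $\eta_i^{-3}\le12^3\theta_*^{-3}\le12^3q$.

For $i=I$ we have $\epsilon^2n_I^2\ge2M\ge q$, and the output is a $(3\epsilon,2\epsilon\delta)$-estimate. The three terms are at most $2\theta_*M$, $2/(\epsilon^2\theta_*)$ and $4/(\delta\theta_*)$, each at most $4q$.

In every step $\log\nu=O(\log M)$, and the claim follows. ∎

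### 4.2 From rows to an embedding

Proposition 1 compares each point with the pool. It remains to compare two points outside the pool, through a single feature map.

**Proposition 2.** *With $O(M^2\log^6M)$ further evaluations, one can compute a map $\phi$ from the data into $\mathbb B_W\doteq\mathbb B\cap\operatorname{span}W$ such that*
$$\mathbb E\,\psi_{54\epsilon}\big(\langle\phi(x),\phi(y)\rangle-\langle x,y\rangle\big)\le C\epsilon\delta .$$

*Proof.* Let $n=|W|$, let $F^x$ be the estimate for $x$, and define the convex function
$$\mathcal L_x(v)\doteq\frac1n\sum_{w\in W}\psi_{3\epsilon}\big(\langle v,w\rangle-F_w^x\big).$$
Then $\mathbb E\mathcal L_x(x)\le2\epsilon\delta$. By (1), the average of $\psi_{6\epsilon}(\langle v-x,w\rangle)$ over $W$ is at most $\mathcal L_x(v)+\mathcal L_x(x)$. Lemma B.2 therefore shows that any map $g$ into $\mathbb B$ built by the algorithm satisfies
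$$\mathbb E\psi_{7\epsilon}(\langle g(x)-x,y\rangle)\le2\,\mathbb E\mathcal L_x(g(x))+C\epsilon\delta.\tag{6}$$

Each minimization below is over $\mathbb B_W$, and its objective depends only on the projection of $v$ onto $\operatorname{span}W$. So the minimum is at most the value at the data point being processed. Subgradient descent solves each problem to additive accuracy $\epsilon\delta$ in $\mathrm{poly}(M)$ operations, and this error only affects $C$.

**Replacing one argument.** Let $\hat x$ minimize $\mathcal L_x$. By (6),
$$\mathbb E\psi_{7\epsilon}(\langle\hat x-x,y\rangle)\le C\epsilon\delta.\tag{7}$$

**Replacing both arguments.** Draw a fresh sample $W'$ of size $n$ and read all inner products between $W$ and $W'$. Let $\check y$ minimize
$$\frac1n\sum_{w\in W'}\psi_{14\epsilon}\big(\langle v,\hat w\rangle-\langle\hat y,w\rangle\big).$$
At $v=y$ the argument equals $\langle y,\hat w-w\rangle+\langle y-\hat y,w\rangle$. By (1) and (7), the expected minimum is at most $C\epsilon\delta$.

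Conditionally on the map $x\mapsto\hat x$, the vectors $(\hat w,w)\in\mathcal H\oplus\mathcal H$ are i.i.d. Lemma B.2, applied to them at $(\check y,-\hat y)$, gives $\mathbb E\psi_{15\epsilon}(\langle\check y,\hat x\rangle-\langle\hat y,x\rangle)\le C\epsilon\delta$. With (7),
$$\mathbb E\psi_{22\epsilon}\big(\langle\check y,\hat x\rangle-\langle y,x\rangle\big)\le C\epsilon\delta.\tag{8}$$

**Using one map for both.** Put $\phi_1(x)=\hat x$ and $\bar\phi_k=\frac1k\sum_{j\le k}\phi_j$. Given these, draw a fresh sample $W_k$ of size $n$, and let $\phi_{k+1}(y)$ minimize
$$4\mathcal L_y(v)+\frac1n\sum_{w\in W_k}\psi_{29\epsilon}\big(\langle v,\bar\phi_k(w)\rangle-\langle\check y,\hat w\rangle\big).\tag{9}$$
This needs no evaluations, since the elements of $W_k$ are data points that have already been processed.

Let $\alpha_k=\max_{j\le k}\mathbb E\mathcal L_x(\phi_j(x))$. By convexity, $\mathbb E\mathcal L_x(\bar\phi_k(x))\le\alpha_k$. Evaluating (9) at $v=y$ and using (1), (6) and (8), its expected minimum is at most $2\alpha_k+C\epsilon\delta$. In particular,
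$$\mathbb E\mathcal L_y(\phi_{k+1}(y))\le\alpha_k/2+C\epsilon\delta .$$
By induction, $\alpha_k$ and the expected minimum of (9) are $O(\epsilon\delta)$, uniformly in $k$. Now apply Lemma B.2 to the vectors $(\bar\phi_k(w),\hat w)$, $w\in W_k$, at $(\phi_{k+1}(y),-\check y)$. Combined with (8), it gives
$$\mathbb E\psi_{52\epsilon}\big(\langle\phi_{k+1}(y),\bar\phi_k(x)\rangle-\langle y,x\rangle\big)\le C\epsilon\delta.\tag{10}$$

Take $\phi=\bar\phi_m$ with $m=\lceil1/\epsilon\rceil$. Then $\langle\phi(x),\phi(y)\rangle$ is the convex combination
$$\frac1{m^2}\sum_{k=1}^m\langle\phi_k(x),\phi_k(y)\rangle+\sum_{k=1}^{m-1}\frac k{m^2}\Big(\langle\phi_{k+1}(y),\bar\phi_k(x)\rangle+\langle\phi_{k+1}(x),\bar\phi_k(y)\rangle\Big).$$
The first sum has total weight at most $\epsilon$, so it contributes error at most $2\epsilon$. Convexity and (10) control the second. ∎

*Proof of Theorem 1.* The data vectors are now arbitrary. Draw a sample of $\lceil1/\delta\rceil$ anchors, and read their columns and the diagonal of $\mathbf K_N$. Let $\Pi$ project onto the span of the anchors, and write
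$$x=\Pi x+r_xu_x,\qquad r_x\doteq\|x-\Pi x\|,$$
where $u_x$ is a unit vector, or $0$ if $r_x=0$. Each inner product $\langle u_x,u_y\rangle$ now costs one evaluation.

The number $r_x$ is at most the distance from $x$ to its nearest anchor. Since $y$ and the anchors are exchangeable, $\Pr(\|x-y\|<r_x)\le\delta$. Hence $r_xr_y\le\|x-y\|^2$ with probability at least $1-2\delta$.

Apply Propositions 1 and 2 to the vectors $u_x$, obtaining features $\phi_x$. By Markov's inequality, $|\langle\phi_x,\phi_y\rangle-\langle u_x,u_y\rangle|\le55\epsilon$ with probability at least $1-C\delta$. Take one new orthonormal vector $e_x$ for each data point, and set
$$\Psi(x)\doteq\Pi x\ \oplus\ r_x\phi_x\ \oplus\ r_x\sqrt{1-\|\phi_x\|^2}\,e_x .$$
Pairs with equal indices have no error. For distinct indices,
$$\|\Psi(x)-\Psi(y)\|^2-\|x-y\|^2=2r_xr_y\big(\langle u_x,u_y\rangle-\langle\phi_x,\phi_y\rangle\big).$$
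Thus $\Psi$ is $(110\epsilon,C\delta)$-accurate.

Each $\Psi(x)$ has $\mathrm{poly}(M)$ nonzero coordinates, all known explicitly. Apply a Gaussian projection (Theorem C.2(iv)), and rescale $\epsilon,\delta$ by constants. The anchors cost $O(N/\delta)$ evaluations, the rows $O(Nq_*\log^4M)$, and the pool and $W'$ cost $O(M^2\log^6M)$. ∎

## 5 Relations to K-JL and Nyström

A *column algorithm* reads the diagonal and a set of whole columns, which it may choose adaptively. K-JL, uniform Nyström and randomly pivoted Cholesky (Chen et al., 2025) are column algorithms. A *non-adaptive algorithm* fixes its possibly random set of entries in advance.

**Theorem 3.** *Let $\epsilon\le c_0$, $\delta\le c_0/4$ and $N\ge M$. Any column algorithm or non-adaptive algorithm that is $(\epsilon,\delta)$-accurate on every PSD matrix makes at least $cNM/\log^2N$ expected evaluations on some input.*

**Example 1 (A polynomial gap).** Let $\epsilon=N^{-1/5}$ and $\delta=N^{-2/5}$. Then $Q(N,\epsilon,\delta)=\tilde\Theta(N^{8/5})$, while column and non-adaptive algorithms need $\tilde\Omega(N^{9/5})$ evaluations.

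**Example 2 (Separated subsets).** By Markov's inequality, with probability at least $0.9$ the embedding of Theorem 1 fails on at most $10\delta N^2$ pairs. On this event, any two subsets of at least $\alpha N$ points keep all but a $10\delta/\alpha^2$ fraction of their squared cross-distances within $1\pm\epsilon$. Unlike the separation guarantee for K-JL, this involves no eigenvalue of $\Sigma$ and no additive error.

## References

- A. Bakshi, N. Chepurko and D. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. *FOCS*, 2020.
- M.-F. Balcan, A. Blum and S. Vempala. Kernels as features: on kernels, margins, and low-dimensional mappings. *Machine Learning*, 2006.
- N. Cesa-Bianchi, Y. Mansour and O. Shamir. On the complexity of learning with kernels. *COLT*, 2015.
- D. Chen and J. Phillips. Relative error embeddings of the Gaussian kernel distance. *ALT*, 2017.
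- Y. Chen, E. Epperly, J. Tropp and R. Webber. Randomly pivoted Cholesky. *Comm. Pure Appl. Math.*, 2025.
- K. Cheng, S. Jiang, L. Wei and Z. Wei. On the relative error of random Fourier features for preserving kernel distance. *ICLR*, 2023.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- R. Connor and L. Vadicamo. nSimplex Zen. arXiv:2302.11508, 2023.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- M. Fernández, D. Woodruff and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*, 2019.
- W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
- J. Kleinberg, A. Slivkins and T. Wexler. Triangulation and embedding using small sets of beacons. *J. ACM*, 2009.
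- S. Kpotufe and B. Sriperumbudur. Gaussian sketching yields a J-L lemma in RKHS. *AISTATS*, 2020.
- A. Krishnamurthy and A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619, 2014.
- C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.
- C. Musco and D. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. *FOCS*, 2017.
- A. Novikoff. On convergence proofs on perceptrons. *Symp. Mathematical Theory of Automata*, 1962.
- E. Snelson and Z. Ghahramani. Sparse Gaussian processes using pseudo-inputs. *NeurIPS*, 2005.
- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010. Full version: arXiv:1009.3896.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *NeurIPS*, 2001.

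## A Proofs

### A.1 Proof of Theorem 2

We give one instance for each of the three terms and use whichever gives the largest bound. The constant $c_0$ is taken small enough for the inequalities below.

**Common setup.** An instance has $n_A\le N/2$ *hidden points* and $n_B\le N/2$ *probes*. Each hidden point is repeated $\lfloor N/(2n_A)\rfloor$ times, each probe $\lfloor N/(2n_B)\rfloor$ times, and the remaining data are zero vectors. At least $N^2/16$ index pairs join a hidden point to a probe.

Each hidden point $a$ has an independent uniform label $h(a)\in[b]^s$. For orthonormal vectors $e_{t,j}$, put
$$\zeta_a\doteq s^{-1/2}\sum_{t=1}^se_{t,h_t(a)}.$$
A *test* is a question "is $h_t(a)=j$?". Every instance has the following properties.

- The parameters satisfy $s\ge10$ and $512\,\delta n_B\le s$.
- The diagonal is fixed and at most $4$.
- Each probe is *on* or *off* for $a$. Off inner products have one fixed value, and on inner products exceed it by at least $17\epsilon$.
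- The matrix is PSD on an event $\mathcal E$ of probability at least $0.99$.

The hard distribution is the law conditioned on $\mathcal E$. Consider an accurate algorithm with average cost $Q$, extended arbitrarily to inputs outside $\mathcal E$.

An accurate squared distance determines the inner product to within $8\epsilon$, and hence distinguishes on from off. Classify each hidden–probe pair using uniformly chosen copies of its two points. For a uniform $a$, the expected number of misclassified probes is at most $16\delta n_B\le s/32$. The expected number of evaluations involving copies of $a$ is at most $2Q/n_A$.

Let $\mathcal S_a$ be the event that at most $\bar q\doteq16Q/n_A$ evaluations involve $a$ and at most $s/4$ of its probes are misclassified. By Markov's inequality, some $a$ has $\Pr(\mathcal S_a\mid\mathcal E)\ge3/4$. Fix this $a$. Under the unconditioned law,
$$\Pr(\mathcal S_a\cap\mathcal E)\ge0.74.\tag{11}$$
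Below we simulate the algorithm using tests on $h(a)$, treating all other randomness as coins. We stop if more than $\bar q$ evaluations would involve $a$.

**The term $N/(\epsilon\delta)$.** Take $s=\lfloor1/(17\epsilon)\rfloor$, $b=\lfloor s/(512\delta)\rfloor$, $n_A=\lfloor N/2\rfloor$ and $n_B=b$. The hidden points are the $\zeta_a$, and probe $j$ is $s^{-1/2}\sum_te_{t,j}$. This matrix is always PSD. Probe $j$ is on if $j$ occurs in $h(a)$, in which case the inner product is at least $1/s$. Otherwise it is $0$.

Each evaluation involving $a$ can be answered with $s$ tests. The expected number of pairs of equal entries in $h(a)$ is at most $s^2/(2b)$. So at least $3s/4$ probes are on, except with probability $2s/b\le0.01$.

In that case, on $\mathcal S_a$, at most $2s$ probes are declared on, and at least $s/2$ of them really are. Test each declared value in all $s$ coordinates. With probability at least $0.73$, we obtain at least $s/2$ positive answers from at most $\bar qs+2s^2$ tests. As $2s\le b/30$, Lemma B.3 forces $\bar q>b/30$. Hence $Q\ge cN/(\epsilon\delta)$.

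**The term $M^2$.** Let $\Lambda=10\log N$, $s=\lfloor(17\epsilon)^{-2}/\Lambda\rfloor$ and $b=\lfloor1/(512\delta)\rfloor$. If $s<10$, then $M^2\le NM\le C\sqrt{\log N}\cdot N/(\epsilon\delta)$, and the first instance suffices.

Otherwise take $n_A=n_B=sb$ and index the probes by $(t,j)$. Let $\Xi$ have rows $(\zeta_a-\mathbb E\zeta_a)/\sqrt\Lambda$, and use the Gram matrix
$$\begin{pmatrix}I&\Xi\\\Xi^\top&I\end{pmatrix}.$$
Probe $(t,j)$ is on if $h_t(a)=j$, and the gap is $(s\Lambda)^{-1/2}\ge17\epsilon$. The vectors $\zeta_a-\mathbb E\zeta_a$ are independent, with norm at most $1$ and covariance at most $I/(sb)$. By Theorem C.2(ii), the event $\mathcal E=\{\|\Xi\|_{\rm op}\le1\}$ has probability at least $0.99$.

Each evaluation involving $a$ needs at most one test. On $\mathcal S_a$, testing the probes declared on takes at most $2s$ more tests and gives at least $3s/4$ positive answers. By (11) and Lemma B.3, $\bar q>sb/30$. Hence $Q\ge c(sb)^2\ge cM^2/\log^2N$.

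**The term $N/(\epsilon^2\sqrt\delta)$.** We may assume $\delta\ge\epsilon^2$, since otherwise the first term is larger. Take $s=\lfloor(17\epsilon)^{-2}\rfloor$, $b=\lfloor1/(512\delta)\rfloor\le s$, $n_A=\lfloor N/2\rfloor$ and $n_B=sb$. For a small constant $c_1$, put
$$q_0=\big\lfloor c_1s\sqrt b/\log^{3/2}N\big\rfloor,\qquad d_0=\lceil100\,q_0\log N\rceil .$$
If $q_0=0$, the desired bound is $O(N)$ and the first instance suffices. Otherwise we show $\bar q>q_0$, which gives $Q\ge cN/(\epsilon^2\sqrt\delta\log^{3/2}N)$.

The probes are the $e_{t,j}$, and the hidden–probe entries are $\langle\zeta_a,e_{t,j}\rangle$, with gap $s^{-1/2}\ge17\epsilon$. We mask the entries between hidden points with independent vectors $g_a\sim\mathcal N(0,I_{d_0}/d_0)$. The entry for $a\ne a'$ is $\langle\zeta_a,\zeta_{a'}\rangle+\langle g_a,g_{a'}\rangle$, and each hidden point has squared norm $4$. Let $\mathcal E$ be the event that

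1. every set of at most $q_0$ of the $g_a$ has a Gram matrix with spectrum in $[1/4,9/4]$, and
2. $|\langle\zeta_a,\zeta_{a'}\rangle-1/b|\le\beta\doteq C\log N/\sqrt{sb}$ for all distinct hidden points.

By Theorem C.2(iii), condition 1 fails with probability at most $2N^{q_0}e^{-d_0/32}$. For condition 2, note that $s\langle\zeta_a,\zeta_{a'}\rangle$ is Binomial$(s,1/b)$ with $s\ge b$, and apply Bernstein's inequality and a union bound. Thus $\Pr(\mathcal E)\ge0.99$. On $\mathcal E$ we have $\|\zeta_a\oplus g_a\|^2\le4$. Adding a private coordinate to each $\zeta_a\oplus g_a$ therefore realizes the matrix as a Gram matrix.

Suppose $\bar q\le q_0$. By (11), we can fix the coins and all other hidden points, with condition 1 holding for the latter, so that $\mathcal S_a\cap\mathcal E$ still has probability at least $0.74$. Put $\mu_{a'}=[\langle\zeta_a,\zeta_{a'}\rangle-1/b]_\beta$. Consider two laws for $h(a)$ and the transcript, in which the evaluation $(a,a')$ returns
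$$P_1:\ \tfrac1b+\mu_{a'}+\langle g_a,g_{a'}\rangle,\qquad\qquad P_0:\ \tfrac1b+\langle g_a,g_{a'}\rangle .$$
All other evaluations are answered truthfully. Clipping changes nothing on $\mathcal E$, so $P_1(\mathcal S_a)\ge0.74$. Under $P_0$, only probe evaluations depend on $h(a)$, and each is a single test. As $q_0+2s\le sb/15$, the argument for the previous instance gives $P_0(\mathcal S_a)\le e^{-s/2}$.

We now bound the divergence between these laws. Let $a_1,a_2,\dots$ be the distinct hidden points evaluated against $a$, in order. Let $g_i^\perp$ be the component of $g_{a_i}$ orthogonal to the earlier $g_{a_j}$. Let $v$ be the shortest vector with $\langle v,g_{a_i}\rangle=\mu_{a_i}$ for all $i$. Condition 1 gives $\|v\|^2\le4q_0\beta^2$.

Given $h(a)$ and the past, the answer for $a_i$ is Gaussian with variance $\|g_i^\perp\|^2/d_0$ under both laws. Writing $g_i^\perp=g_{a_i}-\sum_{j<i}\gamma_jg_{a_j}$, the two means differ by $\mu_{a_i}-\sum_{j<i}\gamma_j\mu_{a_j}=\langle v,g_i^\perp\rangle$. The chain rule and Bessel's inequality give
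$$\mathrm{KL}(P_1\|P_0)=\frac{d_0}2\,\mathbb E_{P_1}\sum_i\frac{\langle v,g_i^\perp\rangle^2}{\|g_i^\perp\|^2}\le2d_0q_0\beta^2\le Cc_1^2s\le\frac s8 .$$
By data processing, $P_1(\mathcal S_a)\log(1/P_0(\mathcal S_a))\le\mathrm{KL}(P_1\|P_0)+\log2$. Hence $P_1(\mathcal S_a)\le1/4+2/s<0.74$, a contradiction. ∎

### A.2 Proof of Theorem 3

Let $k=\lfloor c_0/(4\delta)\rfloor$ and $N'=\lfloor N/k\rfloor$. Then $N'\ge N/(2k)\ge1/(c_0\epsilon^2)$. Let $\mathcal D$ be the distribution of Theorem 2 for $(N',\epsilon,c_0)$. It requires $cN'/(\epsilon^2\log^2N)$ evaluations, and its diagonal is known.

Given an input from $\mathcal D$, simulate $k-1$ further independent draws. Arrange all $k$ as diagonal blocks in random order, pad with zeros to size $N$, and permute the indices at random. Run the algorithm on this matrix. Its view is independent of which block is real. The expected number of failed pairs in that block is thus at most $\delta N^2/k\le c_0N'^2$, so we obtain an $(\epsilon,c_0)$-accurate algorithm for $\mathcal D$.

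If the algorithm reads $n$ columns on average, the simulation makes at most $nN'/k$ real evaluations on average. Hence $n\ge ck/(\epsilon^2\log^2N)$. If it reads $Q$ entries non-adaptively, the simulation makes at most $Q(N'/N)^2$ on average. Hence $Q\ge cNk/(\epsilon^2\log^2N)$. Since $k\ge c_0/(8\delta)$, both claims follow. ∎

## B Supplementary Results

**Lemma B.1 (Many sparse sums).** *Let $\theta\in(0,2]$, and let $f\in[-\theta,\theta]^n$ be unknown. Let $\sigma_1,\dots,\sigma_{n'}\in\{0,\pm1\}^n$ be known, with supports $S_k$ of size at most $s$, where $s\ge1$. Let $\nu\ge\max\{2,n,n',s\}$. A randomized algorithm reads, in expectation, at most*
$$C\log^3\nu\,\big(1+\theta n+s\|f\|_2^2\big)$$
*coordinates of $f$, and returns $A_k$ with $\mathbb E\psi_1(A_k-\langle\sigma_k,f\rangle)\le s/(2n)$ for every $k$.*

*Proof.* Keep weights $\omega_k$, initially $1/(n's)$, and define
$$\pi_j=\theta+\sum_{k:\,j\in S_k}\omega_k,\qquad V_k=\sum_{j\in S_k}\frac{f_j^2}{\pi_j}.$$
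Let $L=C\log\nu$. A *draw* reads each coordinate $j$ independently with probability $p_j=\min\{1,L\pi_j\}$. It estimates a sum by weighting each observed term by $1/p_j$.

Run $R=\lceil\log_2(nn's)\rceil$ rounds. In each, estimate all the $V_k$ from one fresh draw, and double $\omega_k$ whenever the estimate exceeds $2$. Finally, use one more draw to estimate all the $\langle\sigma_k,f\rangle$, and clip the results to $[-2s,2s]$ to obtain $A_k$.

In the estimate of $V_k$, each term with $p_j<1$ is at most $f_j^2/(L\pi_j^2)\le1/L$, so the variance is at most $V_k/L$. By Bernstein's inequality, the error exceeds $\frac12\max\{V_k,1\}$ with probability at most $2e^{-L/10}$. Call such an error a failure.

Until a failure occurs, a doubled weight has $V_k>1$ and an undoubled one has $V_k\le4$. The total weight then grows in each round by at most
$$\sum_k\omega_kV_k=\sum_jf_j^2\,\frac{\pi_j-\theta}{\pi_j}\le\|f\|_2^2 .$$
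So each draw up to the first failure has expected size at most $L\sum_j\pi_j\le L(\theta n+1+sR\|f\|_2^2)$.

Without failures, every $V_k$ is at most $4$ at the end. Indeed, $V_k$ never increases, which covers any $k$ left undoubled in some round. Any other $k$ ends with $\omega_k\ge n$, and so $V_k\le\theta^2\le4$.

In the last draw, each random term is at most $|f_j|/(L\pi_j)\le1/L$ in absolute value, and the variance is at most $V_k/L\le4/L$. The error exceeds $1$ with probability at most $2e^{-L/10}$. Count this as a failure too.

For large $C$, the probability of any failure is at most $2n'(R+1)e^{-L/10}\le1/(8n)$. On that event, at most $n$ coordinates are read and each error is at most $4s$. Both claims follow. ∎

**Lemma B.2.** *Let $n=\lceil M\log^3M\rceil$ and $t\ge0$. Let $w,w_1,\dots,w_n$ be i.i.d. vectors of norm at most $2$ in a Hilbert space. There is $\Gamma=\Gamma(w_1,\dots,w_n)\ge0$ with $\mathbb E\Gamma\le C\epsilon\delta$ such that, for all $\|v\|\le2$,*
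$$\mathbb E_w\psi_{t+\epsilon}(\langle v,w\rangle)\le\frac2n\sum_k\psi_t(\langle v,w_k\rangle)+\Gamma .$$

*Proof.* Let $\varphi(a)=\int_0^{|a|}\min\{1,\psi_t(u)/\epsilon\}\,du$. Then $\psi_{t+\epsilon}\le\varphi\le\psi_t$, and $\varphi'$ is $(1/\epsilon)$-Lipschitz. The linear functionals in question have Rademacher complexity at most $4/\sqrt n$, and their losses are at most $4$. Integrating the tail bound of Theorem C.1 gives $\mathbb E\Gamma\le C\log^3n/(\epsilon n)\le C\epsilon\delta$. ∎

**Lemma B.3.** *Let $h$ be uniform on $[b]^s$. A randomized strategy that adaptively asks at most $sb/15$ distinct tests receives at least $s/2$ positive answers with probability at most $e^{-s/2}$.*

*Proof.* Fix the coins and let $k=\lceil s/2\rceil$. The positions of the first $k$ positive answers determine those $k$ tests, which are all positive with probability at most $b^{-k}$. The total probability is therefore at most $\binom{\lfloor sb/15\rfloor}kb^{-k}\le(2e/15)^k\le e^{-k}$. ∎

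## C Known Technical Tools

The following is Theorem 1 of Srebro et al. (2010), after applying the AM–GM inequality to its cross term.

**Theorem C.1.** *Let $\varphi\ge0$ have an $H$-Lipschitz derivative. Let $\mathcal F$ be a class of real functions with worst-case Rademacher complexity at most $\mathcal R_n$, and suppose $\varphi\circ f\le B$ for all $f\in\mathcal F$. For $n\ge2$ and $\tau\ge1$, with probability at least $1-e^{-\tau}$ over i.i.d. $w_1,\dots,w_n$, every $f\in\mathcal F$ satisfies*
$$\mathbb E\varphi(f(w))\le\frac2n\sum_k\varphi(f(w_k))+C\left(H\mathcal R_n^2\log^3n+\frac{B\tau}n\right).$$

**Theorem C.2 (Concentration).**

*(i) (Bernstein) A sum of independent centered variables, each bounded in absolute value by $B$, with total variance at most $V$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2V+2Bt/3))$.*

*(ii) (Tropp, 2012) Let $Y_a$ be independent $d\times d$ PSD matrices with $\|Y_a\|_{\rm op}\le1$ and $\|\sum_a\mathbb EY_a\|_{\rm op}\le1$. For $\Lambda\ge e$, $\Pr(\|\sum_aY_a\|_{\rm op}\ge\Lambda)\le d(e/\Lambda)^\Lambda$.*

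*(iii) (Davidson and Szarek, 2001) For $k\le d$, all singular values of a $d\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$.*

*(iv) (Gaussian J-L) If $Z$ has $d$ rows and i.i.d. $\mathcal N(0,1/d)$ entries, then for each $v$ and $\epsilon\in(0,1)$, $\Pr\big(|\|Zv\|^2-\|v\|^2|>\epsilon\|v\|^2\big)\le2e^{-d\epsilon^2/8}$.*
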